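\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Hom}{\mathrm{Hom}}

\begin{document}

\title{Satisfying Almost All Linear Equations with Two Appearances per Variable: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We are given a system of weighted linear equations in which every variable appears in at most two equations, and we ask whether some assignment falsifies equations of total weight at most $k$. Crowston, Gutin, Jones and Yeo solved this problem in polynomial time over $\F_2$. We classify it when the variables range over any fixed finite abelian group $M$ and the coefficients come from any fixed set of endomorphisms of $M$ containing $\pm1$.

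Let $d$ be the supremum, over all such systems, of the number of minimal inconsistent subsystems that share an equation. We prove that $d$ is computable and that the problem is polynomial time solvable if $d\le2$, NP-complete but fixed-parameter tractable in $k$ if $3\le d<\infty$, and W[1]-hard, even to approximate within a constant, if $d=\infty$. Over a finite ring, with all coefficients allowed, $d=t$ if the ring is a product of $t$ right chain rings, and $d=\infty$ otherwise. We also classify the problem over $\Z$ for every finite set of coefficients containing $\pm1$. In particular, it is polynomial time solvable for coefficients of absolute value at most 4, and NP-complete for coefficients of absolute value at most 5.
\end{abstract}

\section{Introduction}\label{sec:i}

For a system $S$ of linear equations with positive integral weights, let $\opt(S)$ be the minimum total weight of the equations falsified by an assignment. Crowston {\em et al.} \cite{CGJY} studied the problem of deciding whether $\opt(S)\le k$ over $\F_2$, with $k$ as the parameter. They showed that it is W[1]-hard already with three variables per equation and three appearances per variable, and that lowering either number removes the hardness. With two variables per equation the problem is fixed-parameter tractable, and with two appearances per variable it is polynomial time solvable.

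The first tractable case has since been studied well beyond $\F_2$. Dabrowski {\em et al.} proved that it is fixed-parameter tractable over effective Euclidean domains \cite{D23} and over $\Z_m$ when $m$ is a prime power \cite{D26}, but W[1]-hard over $\Z_m$ for all other $m\ge2$ \cite{D23}. They also gave a partial classification of its parameterized approximability over finite commutative rings \cite{D24}. With three variables per equation and no bound on appearances, the problem is W[1]-hard over every nontrivial ring \cite{D23}.

To our knowledge, nobody has asked what happens to the second tractable case. The proof in \cite{CGJY} shows that, after a simple reduction, each connected component of the system loses at most one equation, which can be chosen freely. This argument works over any field, and so two appearances may look like a degenerate case. It is not. Over $\Z$ or $\Z_{30}$, the equation
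$$15x+10y+6z=0$$
forces $2\mid x$, $3\mid y$ and $5\mid z$. Giving up this one equation can therefore repair three unrelated parts of a system, and choosing which equations to give up becomes a covering problem. We ask over which domains two appearances make the problem easy.

Let $M$ be a nonzero finite abelian group or $\Z$, and let $\Gamma$ be a finite set of endomorphisms of $M$. {\em Throughout, we assume that $1,-1\in\Gamma$.} An equation $e$ has the form $\sum_x a_{ex}x=b_e$, where the sum is over a possibly empty set of variables with values in $M$, $a_{ex}\in\Gamma$ and $b_e\in M$. This covers equations over finite rings and finite modules. A {\em 2-system} is a system in which every variable appears in at most two equations. For fixed $M$ and $\Gamma$, let $\Pi(M,\Gamma)$ be the problem of deciding whether a given 2-system $S$ has $\opt(S)\le k$, where $k$ is the parameter.

A {\em conflict} of $S$ is an inclusion-minimal inconsistent set of its equations. The {\em overlap} $d(M,\Gamma)$ is the supremum, over all 2-systems, of the number of conflicts containing a common equation. Our main result, Theorem \ref{thm:main}, says that for finite $M$ the overlap $d$ is computable, is either infinite or at most $\log_2|M|$, and determines the complexity of $\Pi(M,\Gamma)$. The problem is polynomial time solvable for $d\le2$, NP-complete and fixed-parameter tractable for $3\le d<\infty$, and W[1]-hard for $d=\infty$. The hardness results need only unit weights and at most three variables per equation.

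We then compute the overlap for all finite rings (Theorem \ref{thm:ring}) and for $\Z$ (Theorem \ref{thm:Z}). It follows that over a finite commutative ring the problem is fixed-parameter tractable if the ring is a principal ideal ring, and W[1]-hard otherwise. Over $\Z_m$ it is polynomial time solvable if $m$ has at most two distinct prime factors, and NP-complete otherwise. Over $\Z$ it is fixed-parameter tractable for every finite $\Gamma$, but W[2]-hard when the coefficients are unrestricted (Theorem \ref{thm:W2}).

Viewing $\opt(S)$ as the minimum weight of a set meeting all conflicts is standard; see Joormann and Pfetsch \cite{JP} for the related case of flow networks, where inequalities are present. Our starting point is that the certificates of inconsistency of a 2-system satisfy equations with at most two unknowns each. This lets us use two classical ideas of universal algebra: the link between distributivity and majority operations \cite{Pixley}, and the recovery of addition from three pairwise complementary congruences, as in \cite{Gumm}. Two-variable equations were earlier used to simulate long equations over a field in the hardness result of \cite{D24} for non-Helly rings.

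Certificates are introduced in Section \ref{sec:C}. The lower bounds are proved in Section \ref{sec:HR}, and the algorithms and the resulting classifications in Section \ref{sec:AR}. Section \ref{sec:last} contains a brief discussion.

\section{Certificates}\label{sec:C}

Let $N=\Hom(M,\Q/\Z)$, and write $ua=u\circ a$ for $u\in N$ and $a\in\Gamma$. If $M=\Z$, then $N=\Q/\Z$. If $M$ is finite, then $|N|=|M|$, and for every subgroup $L\le N$ and $u\in N\setminus L$ there is $b\in M$ with $L(b)=0$ and $u(b)\ne0$. The same holds for $N^n$ and $M^n$.

For a 2-system $S$ let
$$Y=\Bigl\{y\in N^S:\ \sum_e y_ea_{ex}=0\mbox{ for every variable }x\Bigr\},\qquad \beta(y)=\sum_e y_e(b_e).$$
For $T\subseteq S$, let $Y_T$ consist of the elements of $Y$ that vanish outside $T$. A {\em certificate} is an element $y\in Y$ with $\beta(y)\neq0$. We use the following standard fact throughout.

\begin{lemma}\label{lem:dual}
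A set $T\subseteq S$ is inconsistent if and only if $Y_T$ contains a certificate.
\end{lemma}
\begin{proof}
Let $I\le M^T$ be the set of values taken by the vector of left-hand sides of $T$. Then $Y_T=\Hom(M^T/I,\Q/\Z)$, and $\beta$ is evaluation at the class of $(b_e)_{e\in T}$. An element of a finitely generated abelian group is nonzero if and only if some homomorphism to $\Q/\Z$ does not vanish on it.
\end{proof}

A {\em network} consists of finitely many {\em nodes} $e$, each with an unknown $y_e\in N$, and finitely many constraints of the forms $y_ea=0$ and $y_ea+y_fa'=0$, where $e\ne f$ and $a,a'\in\Gamma$. The group $Y$ is the solution set of a network. Conversely, every network, together with a choice of $b_e\in M$ for each node, arises from a 2-system: nodes become equations and constraints become variables.

A subgroup $G\le N^n$ is {\em definable} if it is the projection of the solution set of a network onto $n$ of its nodes. We call this network a {\em gadget} for $G$, these $n$ nodes its {\em terminals}, and its other nodes {\em auxiliary}. Each copy of a gadget will have its own auxiliary nodes. If all terminals have value 0, we may give value 0 to all auxiliary nodes. Since $\pm1\in\Gamma$, both $y_e=y_f$ and $y_e=0$ are constraints. Hence every relation obtained from definable ones by conjunction, identification of unknowns and existential quantification is definable.

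A subgroup $K$ of a definable group $G$ is {\em admissible} if the group
$$\{(y,y')\in G^2:\ y-y'\in K\}$$
is definable. Let $\LL(G)$ be the set of admissible subgroups of $G$. Intersecting and composing these relations shows that $\LL(G)$ is closed under intersections and sums. So it is a sublattice of the lattice of subgroups of $G$, and in particular it is modular. The following facts are immediate. Every admissible subgroup is definable (put $y'=0$). The elements of $G$ that vanish on a given set of coordinates form an admissible subgroup. If $\pi$ is the projection onto one coordinate and $K\in\LL(G)$, then $\pi(K)\in\LL(\pi(G))$.

We call $(M,\Gamma)$ {\em distributive} if $\LL(G)$ is a distributive lattice for every definable $G$.

\section{Hardness Results}\label{sec:HR}

All weights in this section equal 1. An equation $ax+a'x'+\sigma=b$ with at least four variables can be replaced by $ax+a'x'-z=0$ and $z+\sigma=b$, where $z$ is a new variable. This turns a 2-system into a 2-system with the same optimum. Hence all our hardness results for 2-systems hold with at most three variables per equation.

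A {\em $t$-frame} consists of a definable group $B\le N$ and, for $i=1,\ldots,t$, a subgroup $L_i\in\LL(B)$ and elements $u_i\in B$ and $b_i\in M$ such that
$$L_i(b_i)=0,\qquad u_i(b_i)\ne0,\qquad u_i\in L_j\ \mbox{ for all } j\ne i.$$

\begin{lemma}\label{lem:frame}
If $(M,\Gamma)$ has a $t$-frame, then $d(M,\Gamma)\ge t$. If moreover $t\ge3$, then $\Pi(M,\Gamma)$ is NP-hard.
\end{lemma}
\begin{proof}
Let $X_1,\ldots,X_t$ be disjoint sets of {\em points}, and let $F\subseteq X_1\times\cdots\times X_t$ be a set of tuples covering all points. Create a node for every point and every tuple. For each $\tau\in F$ and each $i$, add a gadget expressing that $y_\tau,y_{\tau_i}\in B$ and $y_\tau-y_{\tau_i}\in L_i$. The {\em block} of $\tau$ consists of $\tau$ and the auxiliary nodes of its $t$ gadgets. Give right-hand side $b_i$ to the points of $X_i$, and 0 to all other nodes. Let $S$ be the resulting 2-system.

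Suppose that $D\subseteq F$ covers all points and that $y\in Y$ vanishes on $D$. Then $y_q\in L_i$ for every $q\in X_i$, and so $\beta(y)=0$. Thus $S\setminus D$ is consistent.

For $q\in X_i$, let $U_q$ consist of $q$ and the blocks of the tuples containing $q$. Give value $u_i$ to $q$ and to these tuples, and value 0 to all other points and tuples. As $u_i\in L_j$ for $j\neq i$, this extends to an element $y\in Y_{U_q}$, and $\beta(y)=u_i(b_i)\ne0$. Thus $U_q$ is inconsistent.

If $S\setminus D$ is consistent for some $D\subseteq S$, then $D$ meets every $U_q$. Replacing each point in $D$ by a tuple containing it, and each other node of $D$ by the tuple of its block, gives a cover of size at most $|D|$. So $\opt(S)$ is the minimum number of tuples covering all points. For $t=3$, computing this number includes {\sc 3-Dimensional Matching}, which is NP-hard \cite{Karp}. Every larger frame contains a 3-frame.

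Finally, let $X_i=\{q_i\}$ for all $i$, so that $F=\{\tau\}$, and choose a conflict $T_i\subseteq U_{q_i}$. It contains $\tau$, since $S\setminus\{\tau\}$ is consistent. It contains $q_i$, the only equation in $U_{q_i}$ with nonzero right-hand side, and no other point. So $\tau$ lies in $t$ distinct conflicts.
\end{proof}

For W[1]-hardness we use the following result of Bhattacharyya {\em et al.} \cite[Theorem 5.1]{BBE}. Fix a prime $p$ and a constant $\gamma\ge1$. Given a system $Ax=b$ over $\F_p$ and a parameter $k$, it is W[1]-hard to distinguish the case in which some solution has at most $k$ nonzero entries from the case in which no solution has at most $\gamma k$ nonzero entries. We first bound the number of appearances. As in \cite{CGJY}, we replace each variable by copies joined by equalities.

\begin{lemma}\label{lem:four}
For every prime $p$ and constant $\gamma\ge1$, it is W[1]-hard to distinguish $\opt(S_0)\le k$ from $\opt(S_0)>\gamma k$ for systems $S_0$ over $\F_p$ in which every variable appears in at most four equations.
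\end{lemma}
\begin{proof}
We may assume that $Ax=b$ is consistent, and write its general solution as $x^0+Cz$. The optimum of the system $x^0+Cz=0$ in the variables $z$ is the minimum number of nonzero entries in a solution of $Ax=b$. Let $e_1,\ldots,e_m$ be the equations of this system. Replace each variable $z$ by a grid of variables $z_{ij}$ with $m$ rows and $m+1$ columns, add an equality for each edge of the grid, and use $z_{i1}$ in place of $z$ in $e_i$. Every variable now appears at most four times, and the optimum has not increased.

An optimal assignment for the new system falsifies at most $m$ equations. So each grid has a column on which the assignment is constant; give this value to $z$. If $e_i$ is falsified, then so is either the new version of $e_i$ or an equality within row $i$ of some grid. Different values of $i$ give different falsified equations. Hence the optimum has not decreased.
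\end{proof}

\begin{lemma}\label{lem:W1}
Let $M$ be finite and suppose that $(M,\Gamma)$ is not distributive. Then $d(M,\Gamma)=\infty$, and for every constant $\gamma\ge1$ it is W[1]-hard to distinguish $\opt(S)\le k$ from $\opt(S)>\gamma k$ for 2-systems $S$.
\end{lemma}
\begin{proof}
Fix a definable $G\le N^n$ such that $\LL(G)$ is not distributive. A modular lattice that is not distributive contains a diamond \cite{Birkhoff}. That is, there are distinct $K_0,K_1,K_2,K_3,K\in\LL(G)$ with $K_i\cap K_j=K_0$ and $K_i+K_j=K$ for $1\le i<j\le3$.

We first show that addition in $K_1$ modulo $K_0$ is definable. For $y_1,y_2,y_3\in K_1$, we claim that $y_1+y_2-y_3\in K_0$ if and only if there are $z,w\in G$ with
$$z\in K_2,\quad z-y_1\in K_3,\quad w-z\in K_1,\quad w-y_2\in K_2,\quad w-y_3\in K_3.$$
If $y_1+y_2-y_3\in K_0$, use $K_1\subseteq K_2+K_3$ to choose $z$ satisfying the first two conditions, and put $w=z+y_2$. Conversely, the conditions give $w-z-y_2\in K_1\cap K_2=K_0$, and then
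$$y_1+y_2-y_3=(y_1-z)-(w-z-y_2)+(w-y_3)$$
lies in $K_1\cap K_3=K_0$. This proves the claim.

Choose a prime $p$ dividing $|K_1/K_0|$ and let $H=\{y\in K_1:\ py\in K_0\}$. Then $H/K_0$ is a nonzero vector space over $\F_p=\{0,\ldots,p-1\}$. By repeated addition, $H$ is definable, and so is each of the finitely many groups
$$\{(z_1,\ldots,z_r)\in H^r:\ a_1z_1+\cdots+a_rz_r\in K_0\},\qquad r\le4,\ \ a_i\in\F_p.$$
Choose $c\in M^n$ such that $\chi(z)=z(c)$ vanishes on $K_0$ but not on $H$. On $H$, the map $\chi$ takes values in $\frac1p\Z/\Z$, which we identify with $\F_p$. Fix $h\in H$ with $\chi(h)=1$.

Let $S_0$ be a system of equations $\sum_xa_{ex}x=b_e$ over $\F_p$ with at most four appearances per variable. For each $e\in S_0$ create a {\em block} of $n$ nodes, whose unknowns form a vector $z_e\in N^n$ and whose right-hand sides form the vector $b_ec$. Add a gadget for $z_e\in H$. For each variable $x$ add a gadget for $\sum_ea_{ex}z_e\in K_0$. Auxiliary nodes have right-hand side 0. In the resulting 2-system $S$ we have $\beta=\sum_eb_e\chi(z_e)$.

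A certificate for $S$ gives the certificate $(\chi(z_e))_e$ for $S_0$. Conversely, a certificate $\lambda\in\F_p^{S_0}$ for $S_0$ gives one for $S$: put $z_e=\lambda_eh$ and extend to the gadgets, using zeros in every gadget whose terminals are all zero. Writing $[D]$ for the union of the blocks of $D\subseteq S_0$, we conclude that
\begin{equation}\label{eq:blocks}
S_0\setminus D\mbox{ is consistent if and only if }S\setminus[D]\mbox{ is consistent.}
\end{equation}
In particular, $\opt(S)\le n\cdot\opt(S_0)$.

Now suppose that $S\setminus D'$ is consistent. Let $D$ consist of the equations $e\in S_0$ such that $D'$ contains a node of the block of $e$, or an auxiliary node of a gadget attached to that block. Then $|D|\le4|D'|$. A certificate for $S_0$ vanishing on $D$ would give a certificate for $S$ vanishing on $D'$. Hence $S_0\setminus D$ is consistent, and $\opt(S_0)\le4\,\opt(S)$. The hardness follows by applying Lemma \ref{lem:four} with the constant $4n\gamma$ and taking $nk$ as the new parameter.

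To see that the overlap is infinite, let $S_0$ consist of the equation $e_0\colon x_1=1$, the equations $x_i=x_{i+1}$ for $1\le i<t$, and the equations $f_i\colon x_i=0$ for $1\le i\le t$. By (\ref{eq:blocks}), $S$ has a conflict $T_i$ avoiding the blocks of all $f_j$ with $j\ne i$. Again by (\ref{eq:blocks}), $T_i$ meets the blocks of both $f_i$ and $e_0$. So $T_1,\ldots,T_t$ are distinct, and some equation in the block of $e_0$ lies in at least $t/n$ of them. Here $t$ is arbitrary.
\end{proof}

Over $\Z$, the example in Section \ref{sec:i} extends to any number of primes.

\begin{theorem}\label{thm:W2}
Deciding whether $\opt(S)\le k$ for 2-systems $S$ over $\Z$ with arbitrary integer coefficients is W[2]-hard.
\end{theorem}
\begin{proof}
We reduce from {\sc Set Cover}, which is W[2]-hard when the parameter is the size of the cover \cite{DF}. Let $\mathcal F$ be a family of sets with union $\{1,\ldots,n\}$. Let $p_1,\ldots,p_n$ be the first $n$ primes and $c_i=\prod_{j\ne i}p_j$; these numbers have polynomially many digits. Take the equation $\sum_{F\ni i}x_{F,i}=1$ for each element $i$, and the equation $\sum_{i\in F}c_ix_{F,i}=0$ for each $F\in\mathcal F$. Every variable appears twice.

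Deleting the equations of the sets in a cover leaves a consistent system. Conversely, the equation of $F$ forces $p_i\mid x_{F,i}$ for all $i\in F$. So, for each $i$, every assignment falsifies the equation of $i$ or that of a set containing $i$. Replacing each element whose equation is falsified by a set containing it, we obtain a cover. Hence $\opt(S)$ is the minimum size of a cover.
\end{proof}

\section{Algorithmic Results}\label{sec:AR}

Smith normal forms of integer matrices, together with the transforming matrices, can be computed in polynomial time \cite{KB}. Thus we can test the consistency of linear systems over $\Z$ or over a fixed finite abelian group, and $\Pi(M,\Gamma)$ is in NP. We can also test whether a given set is a conflict. To list all conflicts, it is therefore enough to find a polynomially long list of sets that includes them.

\begin{lemma}\label{lem:cover}
Suppose that we are given all conflicts of $S$, and that every equation lies in at most $d$ of them. Then we can decide whether $\opt(S)\le k$ in time $2^{dk}$ times a polynomial. If $d\le2$, we can compute $\opt(S)$ in polynomial time.
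\end{lemma}
\begin{proof}
We need a set of equations of minimum weight that meets all conflicts. If there are more than $dk$ conflicts, then $\opt(S)>k$. Otherwise we use the usual dynamic program for {\sc Set Cover} over all sets of conflicts. If $d\le2$, regard conflicts as vertices, and equations lying in two conflicts or one conflict as edges or loops, respectively. We then need an edge cover of minimum weight, which can be found in polynomial time \cite[Chapter 27]{Schrijver}.
\end{proof}

For finite $M$, let $\delta$ be the largest $t$ for which there are a definable $B\le N$ and $J_1,\ldots,J_t\in\LL(B)$ such that no $J_i$ is contained in the sum of the others. The sums $0,\ J_1,\ J_1+J_2,\ldots$ strictly increase, and so $\delta\le\log_2|M|$.

\begin{lemma}\label{lem:dist}
Let $M$ be finite and $(M,\Gamma)$ distributive. Then $(M,\Gamma)$ has a $\delta$-frame, $d(M,\Gamma)=\delta$, and the conflicts of a 2-system can be listed in polynomial time.
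\end{lemma}
\begin{proof}
Take $B$ and $J_1,\ldots,J_\delta$ as above. Put $L_i=\sum_{j\ne i}J_j$, choose $u_i\in J_i\setminus L_i$, and choose $b_i\in M$ with $L_i(b_i)=0$ and $u_i(b_i)\ne0$. This is a $\delta$-frame, and so $d(M,\Gamma)\ge\delta$ by Lemma \ref{lem:frame}.

Let $S$ be a 2-system. All groups $Y_T$ belong to the distributive lattice $\LL(Y)$, and $Y_T\cap Y_{T'}=Y_{T\cap T'}$. Let $\pi_e\colon Y\to N$ be the projection onto coordinate $e$, and let $K_e=Y_{S\setminus\{e\}}$ be its kernel.

Let $T_1,\ldots,T_t$ be distinct conflicts containing $e$. The groups $\pi_e(Y_{T_i})$ belong to $\LL(\pi_e(Y))$. If $t>\delta$, one of them, say the first, is contained in the sum of the others. Then $Y_{T_1}\subseteq K_e+\sum_{i\ge2}Y_{T_i}$, and distributivity gives
$$Y_{T_1}=Y_{T_1\setminus\{e\}}+\sum_{i\ge2}Y_{T_1\cap T_i}.$$
Every subscript on the right is a proper subset of $T_1$ and so is consistent. Thus $\beta$ vanishes on $Y_{T_1}$, a contradiction. Hence $d(M,\Gamma)=\delta$.

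For $e\in S$ and $u\in N$, let
$$T(e,u)=\{f\in S:\ u\notin\pi_e(K_f)\}.$$
There are at most $|M|\,|S|$ such sets, and each is computed by solving $|S|$ linear systems over $N$. We claim that every conflict $T$ is among them. Take a certificate $y\in Y_T$ and $e\in T$, and let $T'=T(e,y_e)$. For $f\notin T$ we have $y\in K_f$, and so $T'\subseteq T$. For $f\notin T'$ we have $y\in K_e+K_f$. By distributivity,
$$y\in K_e+\bigcap_{f\notin T'}K_f=K_e+Y_{T'}.$$
Choose $y'\in Y_{T'}$ with $y-y'\in K_e$. Then $y-y'\in Y_{T\setminus\{e\}}$, and so $\beta(y')=\beta(y)\ne0$. Thus $T'$ is inconsistent, and $T'=T$.
\end{proof}

A {\em polymorphism} is a map $N^r\to N$ which, applied coordinatewise, preserves the relations $\{u:\ ua=0\}$ and $\{(u,u'):\ ua+u'a'=0\}$ for all $a,a'\in\Gamma$. Polymorphisms preserve all definable groups. Conversely, for finite $N$, a group $G\le N^n$ preserved by all polymorphisms of arity $|G|$ is definable \cite{Geiger}. So definability is decidable and $\delta$ is computable. The next lemma, whose proof is Pixley's argument \cite{Pixley}, shows that distributivity is decidable too.

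\begin{lemma}\label{lem:maj}
For finite $M$, the pair $(M,\Gamma)$ is distributive if and only if it has a ternary polymorphism $\mu$ with $\mu(u,u,w)=\mu(u,w,u)=\mu(w,u,u)=u$ for all $u,w\in N$.
\end{lemma}
\begin{proof}
Suppose that $\mu$ exists. Let $K,L,L'\in\LL(G)$ and $z=l+l'\in K$, where $l\in L$ and $l'\in L'$. Put $w=\mu(0,l,z)\in G$. Since $\mu$ preserves congruence modulo each admissible subgroup, $w$ is congruent to $\mu(0,l,0)=0$ modulo $K$, to $\mu(0,0,z)=0$ modulo $L$, and to $\mu(0,z,z)=z$ modulo $L'$. So $z=w+(z-w)\in(K\cap L)+(K\cap L')$, as required.

Conversely, the ternary polymorphisms form a definable group $P$, whose coordinates are indexed by $N^3$ and which contains the three projections $\pi_1,\pi_2,\pi_3$. Let $P_{ij}\in\LL(P)$ consist of the polymorphisms that vanish whenever arguments $i$ and $j$ are equal. Then $\pi_1-\pi_3\in P_{13}\cap(P_{12}+P_{23})$. By distributivity, $\pi_1-\pi_3=g+g'$ with $g\in P_{12}\cap P_{13}$ and $g'\in P_{13}\cap P_{23}$. Take $\mu=\pi_1-g=\pi_3+g'$.
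\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be a nonzero finite abelian group and $\Gamma$ a set of endomorphisms of $M$ containing $\pm1$. Then $d=d(M,\Gamma)$ is computable, and either $d\le\log_2|M|$ or $d=\infty$.
\begin{enumerate}
\item[(a)] If $d\le2$, then $\Pi(M,\Gamma)$ is polynomial time solvable.
\item[(b)] If $3\le d<\infty$, then $\Pi(M,\Gamma)$ is NP-complete and can be solved in time $2^{dk}$ times a polynomial.
\item[(c)] If $d=\infty$, then $\Pi(M,\Gamma)$ is W[1]-hard. Moreover, for every constant $\gamma\ge1$ it is W[1]-hard to distinguish $\opt(S)\le k$ from $\opt(S)>\gamma k$.
\end{enumerate}
The hardness results hold with unit weights and at most three variables per equation.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:maj} we can decide whether $(M,\Gamma)$ is distributive. If it is not, Lemma \ref{lem:W1} gives $d=\infty$ and (c). If it is, Lemma \ref{lem:dist} gives $d=\delta\le\log_2|M|$, a $d$-frame and a listing algorithm. Then (a) and (b) follow from Lemmas \ref{lem:frame} and \ref{lem:cover}.
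\end{proof}

We now compute the overlap for finite rings and for $\Z$. Our tool is suggested by the tree structure of simply presented abelian $p$-groups \cite{CH}.

Let $N'\le N$ be {\em invariant}, that is, $N'a\subseteq N'$ for all $a\in\Gamma$. An {\em $N'$-conflict} is an inclusion-minimal set $T$ such that $Y_T$ contains a certificate with all entries in $N'$. If $N$ is a direct sum of invariant subgroups $N_i$, then one of the components of any certificate is a certificate, and so every conflict is an $N_i$-conflict for some $i$. Given $v\colon\Gamma\to[0,\infty)$, a {\em $v$-height} on $N'$ is a function $h\colon N'\to[0,\infty)$ that vanishes exactly at 0 and satisfies
$$h(-u)=h(u),\qquad h(ua)=\max\{h(u)-v(a),0\}\qquad(u\in N',\ a\in\Gamma).$$

\begin{lemma}\label{lem:height}
Let $N_1$ and $N_2$ be invariant subgroups with $v$-heights $h_1$ and $h_2$, for the same $v$. If an $N_1$-conflict and an $N_2$-conflict of a 2-system intersect, then one contains the other. In particular, distinct $N_1$-conflicts are disjoint.
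\end{lemma}
\begin{proof}
Let the two sets be $T_1$ and $T_2$, with certificates $y$ and $z$ having entries in $N_1$ and $N_2$, respectively. By minimality, their supports are exactly $T_1$ and $T_2$. Let $e_0\in T_1\cap T_2$. By symmetry, we may assume that $h_1(y_{e_0})\le h_2(z_{e_0})$.

Call a variable $x$ {\em active} if $y_ea_{ex}\ne0$ for some $e$. Then $x$ appears in exactly one other equation $f$, and $y_fa_{fx}=-y_ea_{ex}$. So the active variables are the edges of a graph on $T_1$. The restriction of $y$ to any component of this graph belongs to $Y$, and one of these restrictions is a certificate. By minimality, the graph is connected.

Suppose that $h_1(y_e)\le h_2(z_e)$ and that an active variable $x$ joins $e$ to $f$. Then
$$0<h_1(y_fa_{fx})=h_1(y_ea_{ex})\le h_2(z_ea_{ex})=h_2(z_fa_{fx}).$$
Being positive, the first and last heights equal $h_1(y_f)-v(a_{fx})$ and $h_2(z_f)-v(a_{fx})$. Hence $h_1(y_f)\le h_2(z_f)$. By connectivity, $0<h_1(y_f)\le h_2(z_f)$ for all $f\in T_1$, and so $T_1\subseteq T_2$.
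\end{proof}

All rings have an identity $1\neq0$, but need not be commutative. A {\em right chain ring} is a ring whose right ideals are totally ordered by inclusion. We write $(R,R)$ for the pair in which $M=R$ and $\Gamma$ consists of all left multiplications.

\begin{theorem}\label{thm:ring}
Let $R$ be a finite ring. If $R$ is a direct product of $t$ right chain rings, then $d(R,R)=t$. If $R$ is not a direct product of right chain rings, then $d(R,R)=\infty$.
\end{theorem}
\begin{proof}
Let $R=R_1\times\cdots\times R_t$, where the $R_i$ are right chain rings. The right $R$-module $N$ is the direct sum of the submodules $N_i=\Hom(R_i,\Q/\Z)$. Fix $i$, and put $h(u)=\log|uR_i|$ for $u\in N_i$ and $v(a)=\log|R_i/aR_i|$ for $a\in R$. For the right ideal $I=\{r\in R_i:\ ur=0\}$ we have $uR_i\cong R_i/I$ and $uaR_i\cong(aR_i+I)/I$. As $I$ and $aR_i$ are comparable, $h$ is a $v$-height. By Lemma \ref{lem:height}, an equation lies in at most one $N_i$-conflict, and so $d(R,R)\le t$.

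Let $1_i$ be the identity of $R_i$. Take $B=N$, $L_i=\{u:\ u1_i=0\}$, and any $u_i\in N_i$ and $b_i\in R_i$ with $u_i(b_i)\ne0$. This is a $t$-frame, and so $d(R,R)=t$.

Now let $R$ be any finite ring with $d(R,R)<\infty$. By Lemma \ref{lem:W1}, $\LL(N)$ is distributive. For a right ideal $I$, the group $I^\perp=\{u\in N:\ u(I)=0\}$ is admissible, since $u-u'\in I^\perp$ if and only if $ua+u'(-a)=0$ for all $a\in I$. The map $I\mapsto I^\perp$ is injective and exchanges sums with intersections. So the lattice of right ideals of $R$ is distributive. It is known that $R$ is then a product of right chain rings (see \cite{Stephenson}); we include the short argument.

Let $\varepsilon$ be an idempotent, $r\in R$ and $w=\varepsilon+(1-\varepsilon)r\varepsilon$. If $ws\in(1-\varepsilon)R$, then $\varepsilon s=\varepsilon ws=0$, and so $ws=w\varepsilon s=0$. Thus $wR\cap(1-\varepsilon)R=0$. As $R=\varepsilon R+(1-\varepsilon)R$, distributivity gives $wR\subseteq\varepsilon R$, and hence $(1-\varepsilon)r\varepsilon=0$. By symmetry $\varepsilon r(1-\varepsilon)=0$, and so $\varepsilon$ is central. Therefore $R$ is a product of rings whose only idempotents are 0 and 1.

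Let $R'$ be one of these factors. Every $r\in R'$ has an idempotent power, so it is a unit or nilpotent. Hence $r$ or $1-r$ is a unit. For $a,b\in R'$, apply distributivity to $(a+b)R'\cap(aR'+bR')$. This gives $r\in R'$ with $(a+b)r\in aR'$ and $(a+b)(1-r)\in bR'$. Then $br\in aR'$ and $a(1-r)\in bR'$, and so $b\in aR'$ or $a\in bR'$. Thus $R'$ is a right chain ring.
\end{proof}

In particular, $d(\Z_m,\Z_m)$ is the number of distinct prime factors of $m$. A finite commutative ring is a product of chain rings exactly when it is a principal ideal ring, which gives the statement in Section \ref{sec:i}.

Now let $\Gamma$ be a finite set of nonzero integers, and let $v_p(a)$ be the exponent of the prime $p$ in $a$. Call $p$ {\em relevant} if it divides some element of $\Gamma$. Two relevant primes $p$ and $q$ are {\em equivalent} if the vectors $(v_p(a))_{a\in\Gamma}$ and $(v_q(a))_{a\in\Gamma}$ are proportional.

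\begin{theorem}\label{thm:Z}
Let $\Gamma$ be a finite set of nonzero integers containing $\pm1$, and let $\rho$ be the number of equivalence classes of relevant primes. Then $d(\Z,\Gamma)=\max\{1,\rho\}$. If $\rho\le2$, then $\Pi(\Z,\Gamma)$ is polynomial time solvable. If $\rho\ge3$, then it is NP-complete and can be solved in time $2^{\rho k}$ times a polynomial.
\end{theorem}
\begin{proof}
The group $N=\Q/\Z$ is the direct sum of its $p$-primary parts $N_p$, and the logarithm to base $p$ of the order of an element is a $v_p$-height on $N_p$. For equivalent primes, these heights can be rescaled to be $v$-heights for the same $v$. No conflict properly contains another. So, by Lemma \ref{lem:height}, the conflicts that are $N_p$-conflicts for some $p$ in a given class are pairwise disjoint.

Join two equations if they share a variable; every conflict is connected in this graph. Suppose that a conflict $T$ is an $N_p$-conflict, with certificate $y$, where $p$ is not relevant. Then $y_ea\ne0$ for all $e\in T$ and $a\in\Gamma$, and so every variable appearing in $T$ appears there twice. Thus $T$ is a connected component, and it meets no other conflict. Hence $d(\Z,\Gamma)\le\max\{1,\rho\}$. Clearly $d(\Z,\Gamma)\ge1$.

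We next list the conflicts. Bring a set $T$ of equations to Smith normal form $s_jx_j=b'_j$, where $s_j=0$ for zero rows. Then $Y_T$ contains a certificate with entries in $N_p$ if and only if $v_p(b'_j)<v_p(s_j)$ for some $j$, where $v_p(0)=\infty$. With this test we can find an $N_p$-conflict, if there is one, by discarding equations one at a time. The $N_p$-conflicts are pairwise disjoint, so we find them all by removing the one just found and repeating. Doing this for each relevant prime, and adding the connected components, gives a list that includes all conflicts. Lemma \ref{lem:cover} now provides the algorithms.

By Lemma \ref{lem:frame}, it remains to construct a $\rho$-frame when $\rho\ge1$. Take pairwise inequivalent relevant primes $p_1,\ldots,p_\rho$, and let $\ell_i\in\mathbb{R}^\Gamma$ be the Euclidean unit vector in the direction of $(v_{p_i}(a))_{a\in\Gamma}$. The $\ell_i$ are distinct. The vectors $z_i=(2,\ldots,2)-\ell_i$ have positive entries, and for $j\neq i$ we have
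$$\ell_i\cdot z_j-\ell_i\cdot z_i=1-\ell_i\cdot\ell_j>0.$$
Perturb the $z_i$ to rational vectors and multiply them all by a common denominator. We obtain positive integer vectors that still satisfy $\ell_i\cdot z_i<\ell_i\cdot z_j$. So the integers $c_i=\prod_{a\in\Gamma}a^{z_i(a)}$ satisfy $v_{p_i}(c_i)<v_{p_i}(c_j)$ for $j\ne i$.

Put $B=N$ and $L_i=\{u:\ uc_i=0\}$. The relation $uc_i=u'c_i$ is defined by multiplying by one element of $\Gamma$ at a time, and so $L_i$ is admissible. Taking $b_i=c_i$ and $u_i=p_i^{-v_{p_i}(c_i)-1}+\Z$ completes the frame.
\end{proof}

For example, $\{\pm1,\ldots,\pm4\}$ and $\{\pm1,6,35\}$ have $\rho=2$, while $\{\pm1,\ldots,\pm5\}$ and $\{\pm1,10,15\}$ have $\rho=3$.

\begin{remark}
{\em The ring of coefficients alone does not determine the complexity. Let $R=\F_2[s,t]/(s,t)^2$, which is local but not a chain ring. If the variables range over $R$, the problem is W[1]-hard by Theorems \ref{thm:main} and \ref{thm:ring}. Let them range instead over the $R$-module $M=\Hom(R,\Q/\Z)$, which also has eight elements. Then $N\cong R$. Let $h$ equal 2 on units, 1 on the other nonzero elements and 0 at zero, and let $v=2-h$. Then $h$ is a $v$-height, so the overlap is 1 and the problem is polynomial time solvable.}
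\end{remark}

\section{Discussion}\label{sec:last}

The polynomial time algorithm of \cite{CGJY} is the case $d(\F_2,\F_2)=1$ of Theorem \ref{thm:main}. For finite $M$, the bound of three variables per equation in our hardness results cannot be lowered unless P=NP. With two variables per equation as well as two appearances per variable, the system consists of paths and cycles and is solved by dynamic programming.

The two restrictions considered in \cite{CGJY} behave quite differently beyond fields. Over $\Z_6$, for instance, the problem is W[1]-hard with two variables per equation \cite{D23}, whereas with two appearances per variable it is an edge cover problem.

Our gadgets use the assumption that $\pm1\in\Gamma$, and we have not classified sets of coefficients without it. Among infinite groups we have treated only $\Z$. It would be interesting to know whether the overlap also determines the complexity for finite sets of integer matrices acting on $\Z^n$, and whether it is computable there.

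\end{document}
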